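\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{myprs}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{myrem}{Remark}
\DeclareMathOperator{\Blkdiag}{Blkdiag}
\newcommand{\m}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Stabilization for Quadratically Bounded
Differential Algebraic Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nugroho and Taha gave a matrix inequality condition under which state
feedback stabilizes a semi-explicit nonlinear differential algebraic
equation (NDAE) with quadratically bounded nonlinearities. Most of their
proof serves to pass from the dynamic states to the algebraic states,
using a canonical form of a matrix pencil, a matrix measure, and a
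small-gain estimate. This paper gives a short proof that uses none of
these. Evaluating the matrix inequality at one vector shows that the
Lyapunov function decreases at a rate at least proportional to the
squared norm of the full state. By the Cauchy--Schwarz inequality, the
same rate is at most proportional to the product of the norms of the
dynamic state and the full state. Hence the dynamic state bounds the
full state, and both decay exponentially. As in the original theorem,
the conclusion concerns solutions that stay in the region where the
quadratic bounds hold. The smoothness and index-one assumptions are not
needed for it. One misprinted subscript in the original inequality is
corrected, and an example shows that the correction is necessary.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odels} of power networks couple the differential
equations of generators with the algebraic equations of power flow. A
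stability certificate for such a model has to account for two kinds of
variables. A Lyapunov function typically measures the dynamic states
alone, so its decay does not immediately say anything about algebraic
states such as bus voltages. This paper is concerned with closing that
gap as simply as possible.

For ordinary differential equation models, the study \cite{Siljak2002}
treats the nonlinearities as quadratically bounded uncertainty and
computes feedback gains from linear matrix inequalities (LMIs). For
linear descriptor systems, generalized Lyapunov conditions are developed
in \cite{Takaba1995,Masubuchi1997}. Lu and Ho
\cite{LuHo2006a,LuHo2006b} extend this approach to descriptor systems
with Lipschitz nonlinearities, and related observer designs are given in
\cite{Berger2019}. The authors of \cite{Yang2007} treat Lur'e descriptor
systems through a coordinate transformation to a reduced-order system,
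while \cite{Yang2013} gives Lyapunov conditions for a nonlinear
descriptor system to be asymptotically stable and of index one. In
\cite{DiFranco2020}, stability is studied by adding multiples of the
constraint to the Lyapunov derivative and by a small-gain condition.
Dissipation inequalities for uncertain differential algebraic systems
are derived in \cite{Jensen2023}.

Motivated by load and renewable-following control, Nugroho and Taha
\cite[Theorem~1]{NT} give a sufficient condition for the asymptotic
stability of a nonlinear differential algebraic equation (NDAE) under
state feedback. Their proof has four parts. The first is a Lyapunov
argument for the dynamic states. The second brings a matrix pencil to
canonical form and uses a matrix measure to show that certain matrices
are nonsingular. The third bounds the algebraic states by a small-gain
argument in the manner of Lu and Ho, supported by a singular value
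lemma. The fourth recovers the stated condition by a congruence
transformation and a Schur complement.

The contributions of the present paper are as follows.
\begin{itemize}[leftmargin=*]
\item We prove \cite[Theorem~1]{NT}, with one misprint corrected, from
the single chain of inequalities
\begin{equation}\label{eq:idea}
c\norm{\m x}^2\;\le\;-\dot V\;\le\;b\norm{\m x_d}\,\norm{\m x},
\end{equation}
where $\m x$ is the full state, $\m x_d$ its dynamic part, $V$ the
Lyapunov function, and $b,c>0$ are constants. The left inequality makes
$\m x_d$ decay. The two outer terms give
$\norm{\m x}\le(b/c)\norm{\m x_d}$, so the algebraic states decay too.
\item The proof gives explicit exponential bounds for every solution
that stays in the region where the quadratic bounds hold. It uses
neither smoothness nor the index-one assumption. The LMI version
\cite[Proposition~1]{NT} follows by substitution.
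\end{itemize}

The Lyapunov function is the one used in \cite{NT}. The left inequality
in \eqref{eq:idea} is of a standard type, and our derivation of it
condenses the multiplier technique of
\cite{Masubuchi1997,DiFranco2020,NT}. The simplification lies in the
right inequality, which replaces the separate analysis of the algebraic
equation. We do not know of an earlier use of it for this purpose,
although it is elementary enough to have been noticed elsewhere.

Section~\ref{sec:model} describes the model. Section~\ref{sec:results}
states the results and discusses their scope, Section~\ref{sec:examples}
gives two examples, and Section~\ref{sec:summary} concludes. The proofs
are in the appendices and rely on no cited result.

\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean
norm and its induced matrix norm, $\m I$ and $\m O$ for identity and
zero matrices, and $\Blkdiag(\cdot)$ for a block diagonal matrix. The
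extreme eigenvalues of a symmetric matrix are $\lambda_{\min}(\cdot)$
and $\lambda_{\max}(\cdot)$. Blocks marked $*$ are determined by
symmetry.

\section{Description of the Closed-Loop Dynamics}\label{sec:model}
Let $\m x_d\in\R^{n_d}$ and $\m x_a\in\R^{n_a}$ be the deviations of the
dynamic and algebraic states from an equilibrium, and let
$\m x:=[\m x_d^\top\;\;\m x_a^\top]^\top$. With a feedback gain
$\m K_d\in\R^{n_u\times n_d}$, the closed-loop NDAE of \cite{NT} is
\begin{subequations}\label{eq:ndae}
\begin{align}
\m E_d\dot{\m x}_d&=(\m A_d+\m B_d\m K_d)\m x_d+\m G_d\m f_d(\m x),\\
\m 0&=\m A_a\m x_a+\m G_a\m f_a(\m x).\label{eq:alg}
\end{align}
\end{subequations}
All matrices are constant, and $\m E_d$, $\m A_d$, $\m A_a$ are square.

As in \cite{NT}, solutions are taken to lie in an operating region
$\mathcal X=\mathcal X_d\times\mathcal X_a$. Precisely, a
\emph{solution} is a map $\m x:[t_0,T)\to\mathcal X$, with $T\le\infty$
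and $\m x_d$ differentiable, that satisfies \eqref{eq:ndae} at every
time. The NDAE is called \emph{asymptotically stable} in \cite{NT} if
$\m x_d(t)\to\m 0$ and $\m x_a(t)\to\m 0$ as $t\to\infty$ along its
solutions. We separate the hypotheses of \cite{NT} into two groups.

\begin{asmp}\label{as:bound}
There are constant matrices $\m H_d^d$, $\m H_a^d$, $\m H_d^a$,
$\m H_a^a$ such that, for all $\m x\in\mathcal X$,
\begin{subequations}\label{eq:bounds}
\begin{align}
\norm{\m f_d(\m x)}^2&\le\norm{\m H_d^d\m x_d}^2+\norm{\m H_a^d\m x_a}^2,\\
\norm{\m f_a(\m x)}^2&\le\norm{\m H_d^a\m x_d}^2+\norm{\m H_a^a\m x_a}^2.
\end{align}
\end{subequations}
\end{asmp}

\begin{asmp}\label{as:index}
The maps $\m f_d$ and $\m f_a$ are smooth and vanish at the origin, and
$\m A_a+\m G_a\,\partial\m f_a/\partial\m x_a$ is nonsingular on
$\mathcal X$.
\end{asmp}

Only Assumption~\ref{as:bound} enters the proofs. Its matrices appear
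through the positive semidefinite matrices
\begin{align*}
\bar{\m H}_d&:=\m H_d^{d\top}\m H_d^d+\m H_d^{a\top}\m H_d^a,\\
\bar{\m H}_a&:=\m H_a^{d\top}\m H_a^d+\m H_a^{a\top}\m H_a^a.
\end{align*}

\section{State Feedback Stabilization of NDAEs}\label{sec:results}
\subsection{The Stability Condition}
The following is \cite[Theorem~1]{NT}, with Assumption~\ref{as:index}
removed and the exponential decay made part of the statement.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:bound} hold. Suppose that there are a scalar
$\epsilon>0$, a matrix $\m Q_2\in\R^{n_a\times n_d}$, and nonsingular
matrices $\m Q_1\in\R^{n_d\times n_d}$, $\m Q_3\in\R^{n_a\times n_a}$
such that
\begin{subequations}\label{eq:cond}
\begin{gather}
\m L:=\bmat{
\m\Upsilon&*&*&*\\
\m A_a\m Q_2&\m\Theta&*&*\\
\bar{\m H}_d^{1/2}\m Q_1&\m O&-\epsilon\m I&*\\
\bar{\m H}_a^{1/2}\m Q_2&\bar{\m H}_a^{1/2}\m Q_3&\m O&-\epsilon\m I}
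\prec0,\label{eq:L}\\
\m P:=\m E_d^\top\m Q_1^{-1}=\m Q_1^{-\top}\m E_d\succ0,\label{eq:P}
\end{gather}
\end{subequations}
where, with $\bar{\m A}_d:=\m A_d+\m B_d\m K_d$,
\begin{align*}
\m\Upsilon&:=\bar{\m A}_d\m Q_1+\m Q_1^\top\bar{\m A}_d^\top
+\epsilon\m G_d\m G_d^\top,\\
\m\Theta&:=\m A_a\m Q_3+\m Q_3^\top\m A_a^\top
+\epsilon\m G_a\m G_a^\top.
\end{align*}
Then there are $\kappa,\alpha>0$, depending only on $\epsilon$ and the
constant matrices, such that every solution of \eqref{eq:ndae} satisfies
\begin{equation}\label{eq:decay}
\norm{\m x(t)}\le\kappa e^{-\alpha(t-t_0)}\norm{\m x_d(t_0)},
\quad t\in[t_0,T).
\end{equation}
In particular, \eqref{eq:ndae} is asymptotically stable.
\end{theorem}

Appendix~\ref{app:thm} gives the proof and the values of $\kappa$ and
$\alpha$.

\begin{myrem}\label{rem:typo}
In \cite{NT}, the $(4,2)$ block of \eqref{eq:L} is printed as
$\bar{\m H}_d^{1/2}\m Q_3$. This is a misprint. The product is undefined
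unless $n_d=n_a$, and the last step of the proof in \cite{NT} produces
$\bar{\m H}_a^{1/2}\m Q_3$. Section~\ref{ssec:typo} shows that the
literal reading is false when $n_d=n_a$.
\end{myrem}

\subsection{Computation of the Feedback Gain}
Condition \eqref{eq:cond} is not linear in its unknowns when $\m K_d$ is
one of them. The next result is the convex version
\cite[Proposition~1]{NT}, with the same subscript corrected and with
$\m Y$ given the size of $\m Q_2$.

\begin{myprs}\label{prs:lmi}
Let Assumption~\ref{as:bound} hold. For $\epsilon>0$, a symmetric
$\m X_1\in\R^{n_d\times n_d}$ with $\m X_1\succ0$, and matrices
$\m X_2,\m Y\in\R^{n_a\times n_d}$, $\m R\in\R^{n_a\times n_a}$,
$\m W\in\R^{n_u\times n_d}$, substitute
\begin{equation}\label{eq:sub}
\begin{aligned}
\m Q_1&=\m X_1\m E_d^\top,&\m Q_2&=\m X_2\m E_d^\top+\m Y,\\
\m Q_3&=\m R,&\m K_d\m Q_1&=\m W\m E_d^\top
\end{aligned}
\end{equation}
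in \eqref{eq:L}. If the resulting LMI holds, then the conclusion of
Theorem~\ref{thm:main} holds for $\m K_d=\m W\m X_1^{-1}$.
\end{myprs}

The proof is in Appendix~\ref{app:prs}.

\subsection{Scope of the Results}
Like the original theorem, Theorem~\ref{thm:main} is a statement about
given solutions. Assumption~\ref{as:index} is what supplies such
solutions near the origin. If it holds and $\mathcal X$ is a
neighborhood of the origin, then the implicit function theorem solves
\eqref{eq:alg} locally for $\m x_a$. Since $\m E_d$ is nonsingular by
\eqref{eq:P}, the NDAE is then a smooth ordinary differential equation
near the origin. By \eqref{eq:decay}, a solution with small consistent
initial data stays in a compact part of that neighborhood, and so it
exists for all $t\ge t_0$.

\begin{myrem}\label{rem:Aa}
Condition \eqref{eq:L} forces $\m A_a$ to be nonsingular, because
$\m A_a^\top\m v=\m 0$ gives
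$\m v^\top\m\Theta\m v=\epsilon\norm{\m G_a^\top\m v}^2\ge0$. The matrix
$\m A_a$ displayed for the power network in \cite[Appendix~A]{NT} has a
zero block column. Applying the theorem to that network therefore
requires a different split between linear and nonlinear terms. This does
not affect the theorem, and we make no claim about feasibility for any
particular network.
\end{myrem}

\section{Case Studies}\label{sec:examples}
Both examples have $n_d=n_a=1$, $\mathcal X=\R^2$, and
\[
\dot x_d=-x_d+f_d,\qquad 0=-x_a+f_a.
\]
We take $Q_1=Q_3=\epsilon=1$ and $Q_2=0$, so that $P=1$ and
$\Upsilon=\Theta=-1$. We also take $H_d^d=H_a^a=0$ and $H_d^a=1/2$, so
that $\bar H_d^{1/2}=1/2$.

\subsection{A System That Violates the Rank Condition}
Let $f_d=x_a/2$ and $f_a=(x_d/2)\cos x_a$. Assumption~\ref{as:bound}
holds with $H_a^d=1/2$, and
\begin{equation}\label{eq:exL}
\m L=\bmat{-\m I&\frac12\m I\\[2pt]\frac12\m I&-\m I}
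\end{equation}
has eigenvalues $-1/2$ and $-3/2$. Thus Theorem~\ref{thm:main} applies.
Assumption~\ref{as:index} fails, since $-1-(x_d/2)\sin x_a$ vanishes at
$(x_d,x_a)=(-2,\pi/2)$.

\subsection{Necessity of the Corrected Subscript}\label{ssec:typo}
Let $f_d=4x_a$ and $f_a=x_d/2$. Both assumptions hold, with $H_a^d=4$.
If the $(4,2)$ block is read as $\bar H_d^{1/2}Q_3$, then the matrix in
\eqref{eq:L} is again \eqref{eq:exL}, which is negative definite.
However, $x_a=x_d/2$ and hence $\dot x_d=x_d$, so the system is
unstable.

\section{Summary and Future Directions}\label{sec:summary}
For the NDAE \eqref{eq:ndae} with quadratically bounded nonlinearities,
the matrix inequalities \eqref{eq:cond} give exponential decay of all
states along solutions that remain in the operating region. The
algebraic states need no separate analysis, because the Lyapunov
derivative is negative definite in the full state and also carries a
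factor of the dynamic state. It remains to determine for which power
networks a split of the model makes \eqref{eq:cond} feasible with
verified bounding matrices.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
Collect the data into
\begin{gather*}
\m A:=\Blkdiag(\bar{\m A}_d,\m A_a),\quad
\m G:=\Blkdiag(\m G_d,\m G_a),\\
\m H:=\Blkdiag(\bar{\m H}_d^{1/2},\bar{\m H}_a^{1/2}),\\
\m Q:=\bmat{\m Q_1&\m O\\\m Q_2&\m Q_3},\quad
\m f:=\bmat{\m f_d(\m x)\\\m f_a(\m x)}.
\end{gather*}
Then $\m Q$ is nonsingular, the sum of the bounds \eqref{eq:bounds}
reads $\norm{\m f}\le\norm{\m H\m x}$, and
\[
\m L=\bmat{\m A\m Q+\m Q^\top\m A^\top+\epsilon\m G\m G^\top&*\\
\m H\m Q&-\epsilon\m I}.
\]
Fix a solution, and put $V:=\m x_d^\top\m P\m x_d$ and
$\m y:=\m Q^{-1}\m x$. The first block of $\m y$ is $\m Q_1^{-1}\m x_d$.
By \eqref{eq:ndae}, the two blocks of $\m A\m x+\m G\m f$ are
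$\m E_d\dot{\m x}_d$ and $\m 0$. Hence \eqref{eq:P} gives
\begin{equation}\label{eq:Vdot}
\dot V=2(\m Q_1^{-1}\m x_d)^\top\m E_d\dot{\m x}_d
=2\m y^\top(\m A\m x+\m G\m f).
\end{equation}
We estimate each of these two expressions once.

\smallskip
\noindent\textit{\textbf{(a)} Upper bound on $\dot V$.} Let
$\m z:=[\m y^\top\;\;\epsilon^{-1}(\m H\m x)^\top]^\top$ and
$c:=-\lambda_{\max}(\m L)/\norm{\m Q}^2>0$. Since
$2\m y^\top\m G\m f\le\epsilon\norm{\m G^\top\m y}^2
+\epsilon^{-1}\norm{\m f}^2$, the second expression in \eqref{eq:Vdot}
yields
\begin{equation}\label{eq:upper}
\begin{aligned}
\dot V&\le2\m y^\top\m A\m x+\epsilon\norm{\m G^\top\m y}^2
+\epsilon^{-1}\norm{\m H\m x}^2\\
&=\m z^\top\m L\m z\;\le\;-c\norm{\m x}^2.
\end{aligned}
\end{equation}
The equality follows by expanding $\m z^\top\m L\m z$ with
$\m Q\m y=\m x$. The last inequality uses
$\norm{\m z}\ge\norm{\m y}\ge\norm{\m x}/\norm{\m Q}$.

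\smallskip
\noindent\textit{\textbf{(b)} Lower bound on $\dot V$.} We have
\[
\norm{\m E_d\dot{\m x}_d}=\norm{\m A\m x+\m G\m f}
\le(\norm{\m A}+\norm{\m G}\norm{\m H})\norm{\m x}.
\]
Let $b:=2\norm{\m Q_1^{-1}}(\norm{\m A}+\norm{\m G}\norm{\m H})$.
The Cauchy--Schwarz inequality, applied to the first expression in
\eqref{eq:Vdot}, gives $-\dot V\le b\norm{\m x_d}\norm{\m x}$. Together
with \eqref{eq:upper}, this is \eqref{eq:idea}. Dividing by
$c\norm{\m x}$, the case $\m x=\m 0$ being trivial, we obtain
\begin{equation}\label{eq:cone}
\norm{\m x}\le(b/c)\norm{\m x_d}.
\end{equation}

\smallskip
\noindent\textit{\textbf{(c)} Conclusion.} Since
$V\le\lambda_{\max}(\m P)\norm{\m x}^2$, inequality \eqref{eq:upper}
gives $\dot V\le-2\alpha V$ with $\alpha:=c/(2\lambda_{\max}(\m P))$.
Therefore
\[
\lambda_{\min}(\m P)\norm{\m x_d(t)}^2\le V(t)
\le e^{-2\alpha(t-t_0)}\lambda_{\max}(\m P)\norm{\m x_d(t_0)}^2.
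\]
By \eqref{eq:cone}, the estimate \eqref{eq:decay} holds with
$\kappa:=(b/c)\sqrt{\lambda_{\max}(\m P)/\lambda_{\min}(\m P)}$.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prs:lmi}}\label{app:prs}
Define $\m Q_1,\m Q_2,\m Q_3$ by \eqref{eq:sub} and set
$\m K_d:=\m W\m X_1^{-1}$. Then $\m K_d\m Q_1=\m W\m E_d^\top$, so
\eqref{eq:L} holds. If $\m Q_1\m v=\m 0$, then
$\m v^\top\m\Upsilon\m v=\epsilon\norm{\m G_d^\top\m v}^2\ge0$, and
$\m\Upsilon\prec0$ forces $\m v=\m 0$. Thus $\m Q_1$ is nonsingular, and
so is $\m E_d$. The same argument with $\m\Theta$ shows that $\m Q_3$ is
nonsingular. Finally,
$\m E_d^\top\m Q_1^{-1}=\m X_1^{-1}=\m Q_1^{-\top}\m E_d$ is positive
definite, which is \eqref{eq:P}. Theorem~\ref{thm:main} now applies.
\hfill$\blacksquare$

\end{document}
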